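# How Much Speed Is Free? The Price of Keeping Gradient Flow's Simplicity Bias on Analytic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon trains faster than gradient descent, but it gives up the simplicity bias of gradient flow. We ask how fast any optimizer can be if it must learn what gradient flow learns. Take a loss that is analytic near the trajectory and a horizon worth $T$ gradient steps, and suppose the flow amplifies perturbations at most polynomially in $T$. With exact full-batch gradients and unrestricted dimension, the worst-case answer is $\sqrt{TS}$ gradient evaluations, up to logarithmic factors. Here $S$ counts the *stages* of the trajectory: intervals whose duration times displacement is at most one.

One deterministic optimizer attains this bound and reproduces the whole trajectory. On linear attention with aligned small initialization, it keeps head-by-head learning and is almost quadratically faster than gradient descent. Conversely, on worst-case data and initialization for a one-neuron network, no substantially faster gradient-based optimizer can guess one test prediction of the flow, even with polynomially many parallel queries per step. For bounded losses with bounded derivatives, keeping the bias is strictly harder than optimizing. The gradient-norm guarantee of gradient descent costs $\tilde O(T^{5/6})$ evaluations, while the solution of gradient flow costs $\tilde\Theta(T^{7/8})$.

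## 1 Introduction and Background

Gradient descent (GD) from small initialization often learns a task one component at a time, with long plateaus between components [1, 2, 3]. Dragutinović, Zhang and Ranganath [4] show that a simplified Muon [5] removes both the plateaus and this order of learning. Their experiments show that the change can harm generalization. They argue that faster optimization usually has a cost in inductive bias, and they point to the need for a better way of travelling along GD's own path.

Studying optimizers one at a time cannot tell us whether this cost is necessary. Existing complexity theory does not tell us either. Accelerated nonconvex methods promise *some* approximate stationary point [6], and the matching lower bounds concern the same task [7, 8]. Inductive bias concerns *which* point is reached.

We determine the cost of reaching the point that gradient flow selects. The results are stated for analytic losses, with the sensitivity $K$ and stage count $S$ defined below.

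- A single optimizer follows gradient flow using $\tilde O(\sqrt{TS})$ gradients. Its cost is independent of dimension and polylogarithmic in $K$ and the accuracy (Section 2).
- For linear attention with aligned initialization of scale $\alpha$, this lowers the cost of head-by-head learning from $1/\alpha$ to $\tilde O(\alpha^{-1/2})$ (Section 3).
- The bound is optimal up to logarithms for every $S$ from polylogarithmic to $T$, already for a one-neuron network with polynomial $K$ (Section 4).
- On one class of bounded smooth losses, following the flow is polynomially harder than matching its gradient-norm guarantee (Section 5).

A polynomial speed-up is therefore free whenever $K$ is polynomial and the loss decrease is bounded. Beyond the threshold $\sqrt{TS}$, no design of a gradient-based optimizer can guarantee the same predictions.

**Setting.** Let $x(t)$ solve $\dot x=-\nabla L(x)$ on $[0,T]$, with $T\ge2$.

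**Assumption 1.1.** For each $t\le T$, we have $|\nabla L(x(t))|\le1$, and $L$ extends holomorphically to the complex unit ball around $x(t)$, where $\|\nabla^2L\|\le1$.

The constants are a choice of units. If the radius is $R$, the Hessian bound is $\beta$ and the gradient bound is $\beta R$, use $L(Rx)/(\beta R^2)$. Then $T$ is the horizon counted in GD steps of size $1/\beta$. Every real-analytic loss meets the assumption for some $R$ and $\beta$. This includes squared and cross-entropy losses of networks built from linear layers, softmax attention and analytic activations.

The **sensitivity** is $K=\max_{s\le t\le T}\|\partial x(t)/\partial x(s)\|$. A **stage** is a time interval $I$ with
$$|I|\cdot\operatorname{diam}x(I)\le1,$$
and $S$ is the least number of stages covering $[0,T]$.

An optimizer receives $x(0)$, queries $L$ at points of its choice, and computes in exact arithmetic. This model includes full-batch Muon, Adam and Shampoo, with any momentum, weight decay or schedule. Tildes hide polylogarithmic factors, and $c,C$ denote positive constants.

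## 2 Gradient Flow Can Be Followed with $\sqrt{TS}$ Gradients

**Theorem 2.1 (Upper bound, informal).** *Under Assumption 1.1, a deterministic optimizer computes the entire trajectory to accuracy $\delta$ with $O(\sqrt{TS}\log^6(KT/\delta))$ gradients. It does not need to know $S$.*

The formal statement and proof are in Appendix B. The logarithmic dependence on $K$ matters for simplicity bias. Growing a head from size $\alpha$ to size one amplifies errors by a power of $1/\alpha$, so polynomial dependence could erase the gain.

Within a stage the Hessian is almost constant. Chebyshev polynomials can then advance the flow by time $\tau$ at cost about $\sqrt\tau$. The difficulty is to choose a safe $\tau$ without seeing the future. We show that a long quiet interval in the *past* bounds both the current gradient and the current negative curvature.

## 3 Linear Attention: The Same Heads in the Same Order, Faster

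We consider the in-context regression task of [3, 4], with $H$ rank-one heads. From initialization scale $\alpha$, the flow learns head $j$ near time $1/(\lambda_j^2\alpha)$, where $\lambda_j$ is the $j$-th eigenvalue of the token covariance.

**Theorem 3.1 (Linear attention, informal).** *Suppose the top $H$ eigenvalues are distinct and the heads start aligned with their eigenvectors at a common scale $\alpha$. Then $S$ and $\log K$ are $O(\log(1/\alpha))$. The full head-by-head trajectory can be reproduced with $\tilde O(\alpha^{-1/2})$ gradients.*

Appendix C derives this from a plateau condition that does not refer to the architecture. Spectral gradient flow is faster still on this model, but it grows all heads together [4].

## 4 Any Further Speed-Up Can Change What Is Learned

**Model.** Take the network $\hat y(\mathbf C)=x^\top\mathbf Cx$ with loss
$$L(x)=\tfrac12\sum_i\big(x^\top\mathbf C_ix-y_i\big)^2.\tag{1}$$
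This is rank-one matrix sensing: a two-layer linear network with tied weights and one hidden neuron.

**Theorem 4.1 (Lower bound, informal).** *For large $T$ and every $S$ between polylogarithmic and $T$, there are an initialization, a test input and a random training set for (1) with the following properties. Assumption 1.1 holds, $K$ is polynomial in $T$, and the flow has at most $S$ stages. Its test prediction at time $T$ is close to $0$ or $1$. Guessing which, with constant advantage, takes $\tilde\Omega(\sqrt{TS})$ sequential rounds, even with polynomially many gradients and Hessian–vector products per round.*

If this bit is the test label, gradient flow always generalizes, and so does the optimizer of Theorem 2.1. Every substantially faster optimizer is at chance.

The construction, in Appendix D, has three parts.

- A **clock** converts descent along a slope $\varepsilon$ into a stable oscillation of frequency nearly $\sqrt\varepsilon$. Its stability comes from rotating the directions of negative curvature.
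- A **relay**, driven by the clock, carries a weak signal through about $\sqrt{TS}$ hidden rotations.
- A **switch** learns a feature or leaves it unlearned, according to the sign that arrives.

## 5 Keeping the Bias Is Strictly Harder Than Optimizing

Under Assumption 1.1 and polynomial sensitivity, the two bounds give the following worst-case costs. Each is tight up to logarithms (Appendix D.6).

| Trajectory | Stages | Gradient evaluations |
|---|---|---|
| Few transitions separated by plateaus | $\tilde O(1)$ | $T^{1/2}$ |
| Bounded path length | $O(T^{1/2})$ | $T^{3/4}$ |
| Bounded loss decrease | $O(T^{3/4})$ | $T^{7/8}$ |

For a smooth bounded loss, $T$ steps of GD guarantee a gradient of norm $O(T^{-1/2})$. That guarantee is cheaper to obtain than the solution of the flow.

**Corollary 5.1.** *Consider losses $L:\mathbb R^d\to[0,1]$, in any dimension, whose derivatives of orders two to four are bounded by one everywhere. Suppose Assumption 1.1 holds and $K\le T^{70}$. Then:*

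1. *A point with $|\nabla L|\le T^{-1/2}$ can be found with $O(T^{5/6}\log T)$ value and gradient queries.*
2. *Finding $x(T)$ to within $1/4$, with probability $2/3$, takes $\tilde\Theta(T^{7/8})$ queries in the worst case.*

Part 1 is Theorem 2 of Carmon et al. [6]. It gives an $\epsilon$-stationary point in $O(\epsilon^{-5/3}\log(1/\epsilon))$ queries when the loss gap is bounded and the first and third derivatives are Lipschitz. Part 2 is new.

## 6 Discussion

The trade-off observed in [4] has a component that no gradient-based optimizer can avoid. It also has substantial slack. Time spent waiting on a plateau can be compressed quadratically with a negligible change in what is learned. The worst-case cost is the geometric mean of the training time and the number of stages.

**Limitations and Future Work.** We treat gradient flow, exact full-batch gradients and analytic losses. Minibatch noise and ReLU activations are not covered. We count queries, and the sixth power of the logarithm would have to be reduced for practical use. The lower bound uses engineered high-dimensional data, very large labels and a large initialization. It does not exclude faster methods for particular data distributions, or methods that read the data directly. Measuring $S$ and $K$ in real training runs would show how much free speed is available there.

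## A Extended Related Work

**Following a flow.** The square-root speed-up for quadratic losses is classical polynomial approximation [9]. Eftekhari et al. [10] prove accelerated rates for stabilized integrators on strongly convex quadratics and their small perturbations. Our local solver combines three known devices: freezing the Jacobian [11], geometric time meshes [12], and Picard iteration with polynomial interpolation [13]. The role of negative curvature in tracking gradient flow is studied in [14]. Our additions are the step rule based on the past and the global bound in terms of stages.

**Lower bounds.** Chains of ill-conditioned quadratics go back to Nemirovski and Nesterov, and chains of such blocks underlie [15, 7]. The sharp exponent for stationary points is $7/4$ with Lipschitz Hessians, and it drops to $5/3$ with more smoothness [6, 7, 8]. With $T=\epsilon^{-2}$, Corollary 5.1 shows that this drop does not occur for following the flow.

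Repeated frequency doubling appears in Nesterov's Chebyshev–Rosenbrock function [16]. Stabilization and one-way transport by periodic modulation are known in control and optics [17, 18]. There the modulation is supplied externally, whereas our gradient flow must generate it. Conditioning a random rotation on adaptive products is a standard lower-bound technique.

## B Theory on Following the Flow

By Cauchy's estimate, $\|\nabla^3L\|\le2$ within complex distance $1/2$ of the trajectory.

**Theorem B.1.** *Let Assumption 1.1 hold and let $0<\delta\le1/2$. Given $x(0)$, $T$ and any $\Lambda\ge\ln(KT/\delta)$, a deterministic algorithm outputs a curve $\hat x$ with $\sup_{t\le T}|\hat x(t)-x(t)|\le\delta$. It uses at most $C\Lambda^6\sqrt{TS}$ gradients, where $C$ is absolute.*

### B.1 Perturbations

**Lemma B.2.** *Let $\tilde x(0)=x(0)$, and let $\tilde x$ solve $\dot{\tilde x}=-\nabla L(\tilde x)+e(t)$ between finitely many jumps. Suppose*
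$$\Delta:=\int|e|+\sum|\text{jumps}|\le c/(K^2T).$$
*Then $|\tilde x-x|\le2K\Delta$. Moreover, $\tilde x-x$ is within $4K^3T\Delta^2$ of the linearized response to the same inputs.*

*Adding a matrix $E(t)$ with $\int\|E\|\le1/(2K)$ to the linearized equation at most doubles its sensitivity.*

*Proof.* The linearization has remainder at most $|\tilde x-x|^2$. While $|\tilde x-x|\le2K\Delta$, variation of constants bounds the effect of this remainder by $KT(2K\Delta)^2\le K\Delta/2$. The linear response is at most $K\Delta$, so the bound persists. For the last claim, variation of constants gives $K'\le K+KK'\int\|E\|$ for the new sensitivity $K'$. ∎

### B.2 One long step

We use two facts about degree-$m$ Chebyshev interpolation [19, Theorems 8.2 and 15.2]. Its norm is at most $1+\frac2\pi\ln(m+1)$. For a function holomorphic and bounded by $M$ in the Bernstein ellipse of parameter $\rho$, its error is at most $4M\rho^{-m}/(\rho-1)$. Both facts extend to vector-valued functions by pairing with unit vectors.

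**Lemma B.3.** *Let $y$ be within $1/8$ of the trajectory, and put $g=\nabla L(y)$ and $A=\nabla^2L(y)$. Let $q\ge1+\ln(1+\tau)$ be an integer. Suppose*
$$A\succeq-I/\tau,\qquad(1+q\tau)\,\tau|g|\le c.\tag{2}$$
*Then $Cq^4\sqrt{1+\tau}$ gradients suffice to compute a continuous curve from $y$ that is within $2^{1-q}$ of the flow from $y$ on $[0,\tau]$.*

*Proof.* Put $r=20\tau|g|\le1/4$ and $\mathcal N(u)=\nabla L(y+u)-g-Au$. On the complex ball of radius $r$, the map $\mathcal N$ is bounded by $r^2$ and is $2r$-Lipschitz. The displacement of the flow solves
$$u(s)=-\int_0^se^{-(s-s')A}\big(g+\mathcal N(u(s'))\big)\,ds'.$$
On the half-disc $\{\operatorname{Re}s>0,\ |s|<2\tau\}$ we have $\|e^{-sA}\|\le e^2$. By (2), the right side, integrated along rays, is a contraction on holomorphic functions bounded by $r$. Hence $u$ is holomorphic and bounded by $r$ there.

Let $\Pi$ be degree-$q$ Chebyshev interpolation on each interval $[2^{-j}\tau,2^{1-j}\tau]$ for $1\le j\le q$, and zero on $[0,2^{-q}\tau]$. The ellipses of parameter $2$ around these $q$ intervals lie in the half-disc. Therefore
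$$\|\Pi\|\le2q,\qquad\int_0^\tau|(I-\Pi)\mathcal N(u)|\le5\tau r^22^{-q}.$$

For $0\le s\le\tau$, let $E_s$ be the degree-$m$ Chebyshev interpolant of $\lambda\mapsto e^{-s\lambda}$ on $[-\min(1,1/\tau),1]$. This function is bounded by $e^{3/2}$ on the ellipse with $\rho=1+(1+\tau)^{-1/2}$. So $m=\lceil Cq\sqrt{1+\tau}\rceil$ gives $\|E_s(A)-e^{-sA}\|\le2^{-q}$ and $\|E_s(A)\|\le4$.

Starting from $u_0=0$, iterate
$$u_{i+1}(s)=-\int_0^sE_{s-s'}(A)\big(g+[\Pi\mathcal N(u_i)](s')\big)\,ds'.$$
This map preserves the supremum-norm ball of radius $r$, since $4\tau(|g|+2qr^2)\le r$. Its Lipschitz constant is at most $16q\tau r\le1/2$. By the two approximation bounds, it moves $u$ by at most $r2^{-q}$. Thus $\sup|u_q-u|\le3r2^{-q}\le2^{-q}$.

Each iteration evaluates $\mathcal N$ at $q(q+1)$ nodes and applies $A$ to each result $m$ times. The new curve is a combination of these vectors and of $g,Ag,\dots,A^mg$, with explicit scalar coefficients. In total there are $O(q^3m)$ gradients and products with $A$.

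Finally, replace each product $Av$ by $(\nabla L(y+hv)-g)/h$, whose error is at most $h|v|^2$. The output depends continuously on these finitely many products, with a modulus determined by $q$ and $\tau$. A sufficiently small $h$, fixed in advance, changes it by at most $2^{-q}$. ∎

### B.3 Proof of Theorem B.1

Fix a small constant $c_1$, then a large constant $C_1$, and set $q=\lceil C_1\Lambda\rceil$. Suppose $\hat x$ has been computed on $[0,t]$. Let $w$ be the largest number in $[0,t]$ with
$$w\sup_{s\in[t-w,t]}|\hat x(s)-\hat x(t)|\le2.$$
The algorithm applies Lemma B.3 at $y=\hat x(t)$ with
$$\tau=\min\{c_1W/q,\ T-t\},\qquad W=\max(w,1).$$
We prove by induction that the error is at most $\delta'=\min(\delta,1/(8T^2))$.

**The step is safe.** We claim that
$$A\succeq-(Cq/W)I,\qquad|g|\le Cq/W^2.\tag{3}$$
This implies (2) for small $c_1$. The claim is immediate for $w\le8$, so let $w>8$.

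On $[t-w,t]$, the true trajectory lies in the ball of radius $3/w$ about $x(t)$, and so does $y$. All Hessians in this ball are within $6/w$ of $A_t=\nabla^2L(x(t))$. Let $-\kappa$ be the least eigenvalue of $A_t$, so that $\|e^{-sA_t}\|=e^{\kappa s}$. Iterating variation of constants gives
$$\Big\|\frac{\partial x(t)}{\partial x(t-s)}-e^{-sA_t}\Big\|\le e^{\kappa s}\big(e^{6s/w}-1\big).$$
Taking $s=w/20$ yields $K\ge e^{\kappa w/20}/2$. Hence every Hessian in the ball is at least $-\mu I$, where $\mu=30q/w$. This proves the first half of (3).

It follows that $|\dot x(s)|\ge|\dot x(t)|/e$ for $s\in[t-1/\mu,t]$. The energy identity and the lower bound on the Hessian then give
$$e^{-2}(t-s)|\dot x(t)|^2\le L(x(s))-L(x(t))\le-\frac12\frac d{ds}|x(t)-x(s)|^2+\frac\mu2\Big(\frac3w\Big)^2.$$
Integrating over this interval gives $|\dot x(t)|\le3\sqrt2\,e\mu/w$. Since $|g|\le|\dot x(t)|+\delta'$, the second half of (3) follows.

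**The error stays small.** There are at most $1+Tq/c_1$ steps. The exact flows from their starting points form a curve whose jumps have total size $\Delta\le(1+Tq/c_1)2^{1-q}$. For large $C_1$, Lemma B.2 bounds the error by $2K\Delta+2^{1-q}\le\delta'$. This closes the induction.

**Cost.** If $t$ lies in a stage $[a,b]$, then $w\ge t-a$. Unless the step is the last one, it multiplies $1+t-a$ by at least $1+c_1/(2q)$. So $O(q^2)$ steps start in each stage, and there are $n=O(q^2S)$ steps in all. Since $S\le\lceil T\rceil$, the cost is at most
$$Cq^4\sum_{j\le n}\sqrt{1+\tau_j}\le Cq^4\sqrt{n(n+T)}\le Cq^6\sqrt{TS}.\qquad∎$$

## C Theory on Plateaus and Linear Attention

Given $H$ times in $[0,T]$, let $d(t)$ be one plus the distance from $t$ to the nearest of them.

**Lemma C.1.** *A trajectory of length $\ell$ and loss decrease $\Delta L$ satisfies $S\le1+\sqrt{T\ell}$ and $\ell\le\sqrt{T\Delta L}$. If $|\dot x|\le\varepsilon+B^2/d^2$ with $B\ge1$, then $S\le C(T\sqrt\varepsilon+HB\log T)$.*

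*Proof.* Choose stages greedily. Each one except the last has duration times length at least one, so Cauchy–Schwarz gives the first bound. The second follows from $\int|\dot x|^2=\Delta L$. For the third, cover $\{2^j\le d<2^{j+1}\}$ by $2H$ subintervals of length at most $2^j$. Cut these into pieces of duration at most $(\varepsilon+B^24^{-j})^{-1/2}$, and sum over $j$. ∎

We say that a trajectory satisfies the **plateau condition** if
$$|\dot x(t)|\le B^2/d(t)^2,\qquad\nabla^2L(x(t))\succeq-(B/d(t))I.\tag{4}$$
Lemma C.1 and Grönwall's inequality then give $S,\ \ln K\le CHB\log T$. For polylogarithmic $H$ and $B$, Theorem B.1 uses $\tilde O(\sqrt T)$ gradients.

**Setup.** Let the token covariance $\Sigma\succ0$ have eigenpairs $(\lambda_j,g_j)$ in decreasing order, and let $n$ be the context length. Write $\mathbf W=\sum_{i\le H}v_ik_iq_i^\top$ in the eigenbasis. The population loss of linear attention is [3, 4]
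$$L=\tfrac12\sum_{j,l}\hat\lambda_j\lambda_l\mathbf W_{jl}^2-\sum_j\lambda_j^2\mathbf W_{jj}+\text{const},\qquad\hat\lambda_j=\lambda_j^2+\frac{\lambda_j(\lambda_j+\operatorname{tr}\Sigma)}n.$$

**Theorem C.2.** *Let $\lambda_1>\dots>\lambda_H$, and initialize $v_j=\alpha$ and $k_j=q_j=\alpha g_j$, with $\alpha$ small. The flow up to time $2/(\lambda_H^2\alpha)$ can be computed to accuracy $\delta\le1/2$ with $C\alpha^{-1/2}\log^7(1/(\alpha\delta))$ gradients. The constant depends only on $\lambda_1,\dots,\lambda_H$ and an upper bound on $\operatorname{tr}\Sigma/n$.*

*Proof.* As in [4], the form $k_j=q_j=v_jg_j$ is preserved, and
$$\dot v_j=\lambda_j^2v_j^2(1-v_j^3/s_j^3),\qquad s_j^3=\lambda_j/\hat\lambda_j.$$
The weights stay bounded. The nuclear norm of $\mathbf W$ is at most $\sum_i|v_i||k_i||q_i|$, so Assumption 1.1 holds after a dimension-free rescaling.

Head $j$ reaches $s_j/2$ at time $t_j=1/(\lambda_j^2\alpha)+O(1)$, so $t_1<\dots<t_H$. Before $t_j$ we have $v_j\le C/(1+t_j-t)$. Afterwards $v_j$ approaches $s_j$ exponentially fast. This gives the speed bound in (4). It also shows that $x(t)$ is within $C/d(t)$ of a point $x^{(r)}$ at which the first $r$ heads are fully learned and the rest are zero.

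It remains to show that $\nabla^2L(x^{(r)})\succeq0$. The zero heads enter $L$ only at third order, so we may discard them. With $r$ heads, $\mathbf W$ ranges over the matrices of rank at most $r$. Up to a constant, $2L$ is the squared Frobenius distance between
$$\operatorname{diag}(\hat\lambda_j^{1/2})\,\mathbf W\operatorname{diag}(\lambda_j^{1/2})\quad\text{and}\quad\operatorname{diag}\big((\lambda_j^3/\hat\lambda_j)^{1/2}\big).$$
The quantity $\lambda_j^3/\hat\lambda_j$ increases with $\lambda_j$. By Eckart–Young, $x^{(r)}$ is a global minimizer of the $r$-head model, so its Hessian is positive semidefinite.

Since the Hessian is Lipschitz, (4) holds with constant $B$. Theorem B.1 completes the proof. ∎

## D Theory on the Lower Bound

**Theorem D.1.** *For every $p\ge0$ there is $C_p$ such that the following holds for all large $T$ and all $\log^{C_p}T\le S\le T$. There are an initialization, a test input and a distribution over training sets for (1) such that:*

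1. *Every instance satisfies Assumption 1.1, has $K\le T^{70(p+1)}$, and has at most $S$ stages.*
2. *The test prediction of $x(T)$ is within $o(1)$ of a bit in $\{0,1\}$.*
3. *Any randomized algorithm using at most $\sqrt{TS}/\log^{C_p}T$ rounds, each of at most $T^p$ value, gradient or Hessian–vector queries, guesses this bit with probability at most $1/2+o(1)$.*

Constants below may depend on $p$. We verify Assumption 1.1 with a constant in place of its bounds of one. Dividing the loss by that constant, and starting from a correspondingly shorter horizon, gives the stated normalization.

Take an integer $1\le P\le T/\log^CT$, with $C$ large, and put
$$Z=T^{p+1},\qquad\mu=\frac{60\ln Z}T,\qquad\Omega=400P\mu.$$

**Modulation.** Let $A$ be real symmetric, and let $J$ be real skew with eigenvalues in $\{0,\pm i\}$. Expand
$$e^{sJ}Ae^{-sJ}=A_0+\operatorname{Re}(e^{is}A_1+e^{2is}A_2),$$
and define $A[\zeta]=A_0+\operatorname{Re}(\zeta_1A_1+\zeta_2A_2)$ for $\zeta\in\mathbb C^2$. Comparing Fourier coefficients gives
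$$A[1,1]=A,\qquad e^{sJ}A[\zeta]e^{-sJ}=A[e^{is}\zeta_1,e^{2is}\zeta_2],\tag{5}$$
as well as $\|A_0\|\le\|A\|$ and $\|A_1\|,\|A_2\|\le2\|JA-AJ\|$.

Suppose $\zeta=(e^{i\Omega t},e^{2i\Omega t})$. Then the gradient flow of $\frac12y^\top A[\zeta]y$, viewed in the frame $e^{-\Omega tJ}y$, is $\dot y=-(A+\Omega J)y$. A clock thus lets a cubic loss implement a nonsymmetric matrix.

### D.1 The clock

Let $R\in\{1,Z^{200}\}$. We use the large value for Theorem D.1 and the value $1$ for Corollary 5.1. Fix small absolute constants $\eta,\theta>0$, and set
$$\Gamma=201\log_2Z,\qquad r=\lceil3\log_2\Gamma\rceil,\qquad\lambda=\Gamma^{-3},\qquad\kappa_k=2^k/R.$$
Let $N$ be the largest integer with $\lambda\eta^r/\kappa_N\ge\Omega$, and put $n=N-r$. Then $1\le n<N\le\Gamma$. Define
$$a_k=\lambda\eta^{(k-n)_+}/\kappa_k,\qquad\varepsilon=\Omega/\kappa_{N-1},\qquad\omega_k=\varepsilon\kappa_k,\qquad\omega=\omega_n.$$
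These choices give
$$\Omega\le a_N<2\Omega,\qquad\Omega^2\le\varepsilon\le\Omega^2\log^{O(1)}T,\qquad\Omega\Gamma^{-3}\le\omega\le2\Omega\Gamma^{-3}.\tag{6}$$

The variables are a drive $\phi\in\mathbb R$, gears $z_0,\dots,z_N\in\mathbb C$, and stabilizers $y_0,\dots,y_n\in\mathbb C^3$. Here $\mathbb C$ is shorthand for $\mathbb R^2$. Each gear has a target:
$$\hat z_0=a_0e^{i\phi/R},\qquad\hat z_k=a_k(z_{k-1}/a_{k-1})^2.$$
The clock's output is $\zeta=(z_{N-1}/a_{N-1},\,z_N/a_N)$.

Define couplings by $b_N=(1+i)\omega_N$ and
$$b_k=(1+i)\omega_k-2(a_{k+1}/a_k)^2\,\bar b_{k+1}.\tag{7}$$
The coefficient $2(a_{k+1}/a_k)^2$ equals $\eta^2/2$ for $k\ge n$ and $1/2$ otherwise. Backward induction gives $|b_k|\le2\max(\omega_k,\omega)$.

Let $A$ and $J_0$ be the symmetric and skew parts of
$$Q=\frac12\begin{pmatrix}3&2&0\\2&4&-3\\0&1&-1\end{pmatrix}.$$
The matrix $J_0$ annihilates $e_1$ and rotates the other two coordinates at unit rate. We have $\det(sI+2Q)=s^3+6s^2+4s+1$. By the Routh–Hurwitz criterion, all eigenvalues of $Q$ have positive real part. Also $e_1^\top Q^{-1}e_1=-2$. This negative response is impossible for a stable symmetric matrix, and it is what holds the gears together.

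With $\sigma=\varepsilon(1+\sum_k\kappa_k^2a_k^2)$ and modulation by $J_0$, the clock loss is
$$F=-\sigma\phi+\sum_{k\le N}\Big(\frac{\omega_k}2|z_k|^2-\operatorname{Re}(b_k\bar z_k\hat z_k)\Big)+\Omega\sum_{k\le n}\Big(\frac12y_k^*A[\zeta]y_k+\theta\operatorname{Re}\big(\bar y_{k,1}(z_k-\hat z_k)\big)\Big).$$

**Lemma D.2.** *The curve $\phi=\varepsilon t$, $z_k=a_ke^{i\omega_kt}$, $y=0$ is a gradient flow of $F$. Its speed is at most $2\varepsilon$ and its sensitivity is at most $CT$. The Hessian is $O(\Omega)$ on the curve and $O(1)$ within any fixed complex distance of it.*

*Proof.* **The solution.** Let $J$ act by $i\kappa_k$ on $z_k$ and by $i\kappa_k+\kappa_{N-1}J_0$ on $y_k$. Put $X=e^{-\phi J}(z,y)$. By (5), $F=-\sigma\phi+G(X)$, where $G=F|_{\phi=0}$. The flow becomes
$$\dot\phi=\sigma+\langle\nabla G,JX\rangle,\qquad\dot X=-\nabla G-\dot\phi\,JX.$$
Let $X_*=((a_k),0)$ and $w=JX_*$, so that $|w|^2\le(N+1)\lambda^2$. At $X_*$ the gradient in $y$ vanishes, and (7) states that $\nabla G(X_*)=-\varepsilon w$. Thus $X=X_*$, $\dot\phi=\varepsilon$ is a solution, with speed $\varepsilon\sqrt{1+|w|^2}$.

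**Linearization.** Put $M=\nabla^2G(X_*)+\varepsilon J$. Perturbations satisfy
$$\delta\dot\phi=\langle Mw,\delta X\rangle,\qquad\delta\dot X=-\big(M+w(Mw)^\top\big)\delta X.\tag{8}$$
Split $\delta X=(u_1,u_2)$, where $u_2$ consists of the gears with $k>n$. The term containing $b_k$ has Hessian $O(\omega)$ for $k\le n$ and $O(\eta\omega_k)$ for $k>n$. It involves only adjacent gears. Hence $\|M\|=O(\Omega)$ and
$$M=\begin{pmatrix}\Omega M_1+O(\omega)&O(\omega)\\O(\omega)&M_2\end{pmatrix},\qquad\frac{M_2+M_2^\top}2\succeq(1-C\eta)\operatorname{diag}(\omega_k)_{k>n}\succeq\omega I.$$

To identify $M_1$, note that $\delta(z_k-\hat z_k)=\delta z_k-\delta z_{k-1}$ for $k\le n$, with $\delta z_{-1}=0$. This difference operator has singular values in $[1/(n+1),2]$. Its singular value decomposition makes $M_1$ orthogonally similar to a direct sum of blocks
$$Q_s=\begin{pmatrix}0&se_1^\top\\se_1&Q\end{pmatrix},\qquad\frac\theta{n+1}\le s\le2\theta.$$

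**Stability.** Zero is a simple eigenvalue of $Q_0$. For small $s$, a change of basis $I+O(s)$ therefore splits $Q_s$ into a block $Q+O(s)$ and the eigenvalue
$$-s^2e_1^\top Q^{-1}e_1+O(s^3)=2s^2+O(s^3).$$
In that basis, use the weight $1$ on the eigenvector and a fixed Lyapunov matrix for $Q$ on the block. Together these give a matrix $W_1$ with $cI\preceq W_1\preceq CI$ and $\langle W_1u_1,M_1u_1\rangle\ge c\Gamma^{-2}|u_1|^2$.

With $W=W_1\oplus I$, (6) gives
$$\langle Wu,Mu\rangle\ge(c\Omega\Gamma^{-2}-C\omega)|u_1|^2-C\omega|u_1||u_2|+\omega|u_2|^2\ge\frac\omega2|u|^2.$$
The rank-one term in (8) has norm $O(\Omega\Gamma^{-5})=o(\omega)$. Thus $\langle W\delta X,\delta X\rangle$ is nonincreasing, and $\delta\phi$ grows at most linearly. Since $\delta(z,y)=e^{\phi J}(\delta X+w\,\delta\phi)$, the sensitivity is at most $CT$.

**Derivative bounds.** The terms involving $\hat z_0$ have Hessian $O(\Omega)$ near the curve, because $a_0=\lambda R$. The remaining terms have degree at most three and Hessian $O(\Omega)$ on the curve. Their cubic coefficients are $O(\Omega/a_N)=O(1)$.

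The modulated terms together are linear in the gears and quadratic in $y$, with bounded operator norm. Each variable occurs in boundedly many other terms. So the third derivative has norm $O(1)$, which gives the last claim. ∎

### D.2 The relay

Let $m=\lfloor\Omega^{-1/2}\rfloor$. A cell has sites $(\mathrm{in},u_1,\dots,u_{3m},\mathrm{out})$ and a symmetric matrix $U$ with quadratic form
$$\Omega\Big[m^2\sum_{i<3m}(u_{i+1}-u_i)^2+\sum_{i\le m}\Big(u_i-\frac{\mathrm{in}}{\sqrt m}\Big)^2+\sum_{i>2m}\Big(u_i-\frac{\mathrm{out}}{\sqrt m}\Big)^2+2\,\mathrm{out}^2\Big].$$
We have $\|U\|=O(1)$. Suppose the bracket is at most one. Then $|\mathrm{out}|\le1$, and some $|u_i|$ is at most $2/\sqrt m$. The first sum then gives $|u_i|\le4/\sqrt m$ for all $i$, and the second gives $|\mathrm{in}|\le5$. Hence $U\succeq(\Omega/74)I$.

The off-diagonal entries of $U$ are nonpositive, so
$$f(t)=2\Omega\,e_{\rm out}^\top e^{-tU}e_{\rm in}\ge0.$$
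The vector $\psi=(1,m^{-1/2},\dots,m^{-1/2},1)$ satisfies $U\psi=2\Omega e_{\rm out}$ and $|\psi|^2=5$. Therefore
$$\int_0^\infty f=\psi^\top e_{\rm in}=1,\qquad\int_0^\infty tf(t)\,dt=\psi^\top U^{-1}e_{\rm in}\le200/\Omega.\tag{9}$$

Take $P$ cells. Let $\mathcal D=\sum_{j<P}e_{\mathrm{in}_{j+1}}e_{\mathrm{out}_j}^\top$, and put
$$A'=U^{\oplus P}-\Omega(\mathcal D+\mathcal D^\top),\qquad J'=\mathcal D^\top-\mathcal D.$$
The relay loss is $\frac12Y^\top A'[\zeta]Y$, with modulation by $J'$. The restriction of $A'$ to the span of the in and out sites has norm $O(\Omega)$. Thus $\|J'A'-A'J'\|=O(\Omega)$, and the relay loss has third derivative $O(\Omega/a_N)=O(1)$.

When the clock runs, the matrix in the rotating frame is $A'+\Omega J'=U^{\oplus P}-2\Omega\mathcal D$. The cells are then coupled in one direction only:
$$\dot Y_j=-UY_j+2\Omega\,\mathrm{out}_{j-1}\,e_{\rm in}.$$
With no source, (9) gives $|\mathrm{out}_j(t)|\le\sum_{i\le j}|Y_i(0)|$. Also $|Y_j(t)|\le|Y_j(0)|+148\sup|\mathrm{out}_{j-1}|$. The relay therefore has sensitivity $O(P)$.

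The rotation fixes $\mathrm{in}_1$ and $\mathrm{out}_P$. Start from $Y=0$ and apply a constant force $2\Omega\gamma$ to $\mathrm{in}_1$. Then $\mathrm{out}_P(t)=\gamma\Theta(t)$, where $\Theta$ is the distribution function of a sum of $P$ independent variables with density $f$. By (9) and Markov's inequality,
$$0\le\Theta\le1,\qquad\Theta(t)\ge1/2\quad\text{for }t\ge1/\mu.\tag{10}$$

**Hidden rotations.** Make every site $\mathbb R^D$-valued, with $D=\lceil Z^5\rceil$, and fix a unit vector $v\in\mathbb R^D$.

Call the edges $(u_i,u_{i+1})$ with $m\le i\le2m$ *bridges*. Modulation leaves their terms unchanged, and no other term couples sites on opposite sides of a bridge. Let $E\le T$ be the largest odd integer not exceeding the number $P(m+1)$ of bridges. On the $e$-th bridge, for $e\le E$, replace $|u_{i+1}-u_i|^2$ by $|u_{i+1}-O_eu_i|^2$. The $O_e$ are independent Haar orthogonal matrices.

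Rotating the sites between successive bridges undoes this replacement, so all the bounds above persist. A force $2\Omega\gamma v$ on $\mathrm{in}_1$ now gives
$$\langle v,\mathrm{out}_P(t)\rangle=\gamma\chi\Theta(t),\qquad\chi=\langle v,O_E\cdots O_1v\rangle.$$
We condition on $|\chi|\ge Z^{-3}$. The density of $\chi$ is at most $\sqrt D$, so this event has probability $1-O(Z^{-1/2})$.

### D.3 The switch

Set $\gamma=Z^{-10}$ and $\nu=Z^{-40}$. Add a scalar $\xi$ with potential $V$, where
$$-V'(\xi)=h(\xi)=\xi(\mu+\xi)(1-\xi).$$
The full loss is
$$L=F+\text{relay loss}-2\Omega\gamma\langle v,\mathrm{in}_1\rangle+V(\xi)-\nu\xi\langle v,\mathrm{out}_P\rangle.\tag{11}$$
Initialize $z_k=a_k$ and all other variables at zero.

The running clock with $Y=0$ is an exact flow of the first two terms. Its linearization is block diagonal, with sensitivity $O(T)$. While $|\xi|\le2$, the remaining terms act on it as a force of total size $O(T\gamma)$. By Lemma B.2, the clock and relay stay within $O(T^2\gamma)$ of this reference flow. Their deviation equals the linear response to the source, up to an error $O(T^6\gamma^2+T^2\nu)$. Consequently
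$$\dot\xi=h(\xi)+I(t),\qquad I(t)=\nu\gamma\chi\big(\Theta(t)+O(1/Z)\big).$$
Since $|I|\le2Z^{-50}$, the variable $\xi$ cannot leave $[-2\mu,2]$. These estimates therefore hold on all of $[0,T]$.

**Outcome.** While $|\xi|\le1/T$, we have
$$\xi(t)=\int_0^te^{\mu(t-s)+O(1)}I(s)\,ds.$$
In particular, $\xi$ does not leave this interval before time $2/\mu$. For later times, (10) gives $\xi(t)/(\nu\gamma\chi)\ge ce^{\mu t}/\mu$. We have $\nu\gamma|\chi|\ge Z^{-53}$ and $e^{0.9\mu T}=Z^{54}$. So $|\xi|$ reaches $1/T$ before time $0.9T$, with the sign of $\chi$.

If $\chi<0$, then $\xi$ stays in $[-2\mu,-1/T]$, because the vector field points inward at both ends.

If $\chi>0$, then $\dot\xi\ge\xi(\mu+\xi)/4$ on $[1/T,2/3]$. Crossing this interval takes time at most $(4/\mu)\ln(1+\mu T)=o(T)$. Let $t_*$ be the time at which $\xi=2/3$. Afterwards,
$$|1-\xi|\le e^{-c(t-t_*)}+CZ^{-50}.$$
In both cases, $\xi(T)=\mathbf 1\{\chi>0\}+o(1)$.

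**Stages.** For $\chi>0$ and $t\le t_*$, the inequality $\dot\xi\ge\xi^2/4$ gives $|\xi(t)|\le1/T+4/(6+t_*-t)$. Put $t_*=0$ when $\chi<0$. Since $\mu^2\le\varepsilon$, the full trajectory satisfies
$$|\dot x|\le C\varepsilon+C/(1+|t-t_*|)^2.\tag{12}$$
By Lemma C.1 and (6), it has at most $P\log^{O(1)}T$ stages.

**Sensitivity.** We have $h'(\xi)\le\mu+2\xi\mathbf 1\{0<\xi<2/3\}$. The inequality $\dot\xi\ge\xi^2/4$ on $[1/T,2/3]$ gives
$$\int_0^T\xi\,\mathbf 1\{0<\xi<2/3\}\,dt\le1+4\ln T.$$
So the switch's own linearization has sensitivity at most $e^2Z^{68}$. By Lemma B.2, the block for the clock and relay still has sensitivity $O(Z)$. The coupling between the two blocks has norm $\nu$.

Let $n_1$ and $n_2$ be the suprema of the perturbations in the two blocks, following a unit perturbation at any starting time. Then
$$n_1\le CZ(1+\nu Tn_2),\qquad n_2\le e^2Z^{68}(1+\nu Tn_1).$$
The product of the two cross coefficients is $O(Z^{-9})$. Hence $K\le Z^{69}$ for large $T$.

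### D.4 The sign is hidden

**Lemma D.3.** *Write $E=2j+1$. After $j$ rounds, any algorithm guesses the sign of $\chi$ with probability at most $1/2+O(Z^{-1/2})$.*

*Proof.* We may drop the conditioning on $|\chi|$ and fix the algorithm's random seed. Each query can be answered from at most two products with each $O_e$ and two with each $O_e^\top$. In round $t$, we also reveal
$$v_t=O_tv_{t-1},\qquad w_t=O_{E+1-t}^\top w_{t-1},\qquad\text{where }v_0=w_0=v.$$
After round $t$, each $O_e$ is known on a subspace $\mathcal V_e^t$ of dimension at most $5Z$. By Haar invariance and induction on the queries, the matrices remain conditionally independent. Each is a uniformly random isometry from $(\mathcal V_e^t)^\perp$ to $(O_e\mathcal V_e^t)^\perp$.

Let $\alpha_t$ be the squared norm of the projection of $v_t$ onto $\mathcal V_{t+1}^t$, so that $\alpha_0=0$. Condition on the first $t-1$ rounds and on $O_{t+1}$. This fixes $\mathcal V_{t+1}^t$. The vector $v_t$ is then the sum of two parts. One is fixed and has squared norm $\alpha_{t-1}$. The other is uniform on a centered sphere of radius at most one, in dimension at least $D/2$. Hence
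$$\mathbb E\alpha_t\le\mathbb E\alpha_{t-1}+10Z/D,\qquad\mathbb E\alpha_j\le10Z^2/D.$$
The same bound holds for $\beta_j$, the squared norm of the projection of $w_j$ onto $O_{j+1}\mathcal V_{j+1}^j$.

Given the final transcript,
$$\chi=\langle w_j,O_{j+1}v_j\rangle=\chi_0+\sqrt{(1-\alpha_j)(1-\beta_j)}\;\Xi.$$
Here $\chi_0$ is known and $|\chi_0|\le\sqrt{\alpha_j\beta_j}$. The variable $\Xi$ is a coordinate of a uniform unit vector, so it is symmetric with density at most $\sqrt D$. Either sign therefore has conditional probability at most $1/2+C\sqrt D(\alpha_j+\beta_j)$. Taking expectations proves the lemma. ∎

We have $j\ge c\sqrt{PT/\log T}$. Choosing $P=\lfloor S/\log^CT\rfloor$ with $C$ large gives the stage count and the number of rounds required in Theorem D.1.

### D.5 Realizing the loss as a network

Take $R=Z^{200}$, and replace $e^{i\phi/R}$ by its Taylor polynomial of degree two. Near the trajectory, this changes the gradient and the Hessian by $O(T^3/R)$. By Lemma B.2, the trajectory moves by $O(Z^{-126})$ and $K$ at most doubles. All the conclusions above persist.

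The bridge terms are sums of squares of linear forms, and they are the only terms that contain the $O_e$. The term $\xi^4/4$ is the square of a quadratic. The rest of the loss is a fixed cubic, which we write as $\sum_il_ig_i+g_0$, with $l_i$ linear and each $g_i$ of degree at most two. Replace this cubic by
$$\frac12\sum_i\Big(R_1l_i+\frac{g_i}{R_1}\Big)^2+\frac12\Big(R_2+\frac{g_0-\frac12R_1^2\sum_il_i^2}{R_2}\Big)^2.$$
The loss is now half a sum of squares of quadratic polynomials. Add a coordinate $x_0$, initialized at $R_3$, and multiply the linear part of each polynomial by $x_0/R_3$. Each polynomial then has the form $x^\top\mathbf C_ix-y_i$, so the loss has the form (1).

Let $R_1\ll R_2\ll R_3$ tend to infinity. After subtracting a constant, the new loss converges to the old one, uniformly on complex compact sets in the old variables and $x_0-R_3$. The convergence is uniform in the $O_e$. For fixed $T$, the trajectory, its velocity and its sensitivity therefore converge too. So sufficiently large values preserve all the estimates, with $K\le Z^{70}$.

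Queries are still answered from the same products with the $O_e$. On the test input $e_\xi e_\xi^\top$, the prediction is $\xi(T)^2=\mathbf 1\{\chi>0\}+o(1)$. Lemma D.3 completes the proof of Theorem D.1. ∎

### D.6 Proof of the rates in Section 5

The upper bounds follow from Theorem B.1, Lemma C.1 and the plateau condition (4). For the lower bounds take $p=0$. An approximation of $x(T)$ to within $1/4$ reveals the sign of $\chi$.

**Plateaus.** Take $P=1$. Along the trajectory, the Hessian is at least $-C(\Omega+h'(\xi)_+)I$. This and (12) give (4) with $H=1$ and polylogarithmic $B$. The lower bound is $\tilde\Omega(T^{1/2})$.

**Bounded length.** Take $P=\lfloor T^{1/2}/\log^CT\rfloor$, so that $\varepsilon T\le1$. By (12), the length is $O(1)$. The lower bound is $\tilde\Omega(T^{3/4})$.

**Bounded loss and Corollary 5.1.** Use (11) with $R=1$ and $P=\lfloor T^{3/4}/\log^CT\rfloor$, so that $\varepsilon^2T\le1$. Along the trajectory, $|\phi|\le\varepsilon T+1$ and the other coordinates have total norm at most $2$.

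Multiply $L+\sigma\phi$ by a smooth radial cutoff in those other coordinates, equal to one up to radius $4$ and zero beyond radius $5$. Replace $-\sigma\phi$ by $-\sigma\ell\,\varphi(\phi/\ell)$, where $\ell=\varepsilon T+3$. Here $\varphi$ is a fixed smooth function of compact support that equals the identity on $[-1,1]$.

The new loss and its first four derivatives are $O(1)$ everywhere. It agrees with (11) within distance one of the trajectory, and its queries use the same products with the $O_e$. Rescaling and adding a constant put it in the class of Corollary 5.1. Lemma D.3 gives the lower bound $\tilde\Omega(T^{7/8})$. ∎

## E Questions and Answers

- **Why not normalize the gradient?** Normalized gradient flow follows the same path and removes the plateaus in continuous time. Its discretizations are still gradient-based optimizers, so Theorem D.1 applies to them.
- **Could a schedule or a preconditioner restore the bias at Muon's speed?** On particular problems it may. It cannot do so on all instances of Theorem D.1 if it is built from loss values, gradients and Hessian–vector products.
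- **Is the hardness caused by extreme numerical precision?** No. The hard instances have polynomial sensitivity, and the quantity to be guessed is a single bit with a constant gap.
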